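# Approximate steady-state sampling of light-tailed exhaustive Markovian polling systems in time polylogarithmic in 1/(1−ρ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a polling system with a fixed number $N\ge2$ of queues, Poisson arrivals, Markovian routing, exhaustive service and any fixed number of non-preemptive priority levels. Service and switch-over times are light-tailed, with efficiently computable moments. If the load is $\rho$ and the switch-over times are scaled by $r$, a simulation started empty must serve at least of order $r/(1-\rho)^2$ customers to approach the steady state. We give an algorithm that samples the stationary joint number of customers at polling epochs, within total variation distance $\eta$, in expected time polynomial in $\log\frac{r}{(1-\rho)\eta}$. This bound holds if one switch-over time satisfies Cramér's condition, or if $r(1-\rho)$ stays bounded. Otherwise it is multiplied by at most $1+\sqrt r$. The same result holds for the waiting time of every priority class, provided that sums of service times can be sampled quickly, as for deterministic and gamma service times.

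## 1. Introduction

In a Markovian polling system the server chooses the next queue according to a Markov chain. Such systems model random-access networks, where priorities distinguish delay-sensitive traffic from the rest. Boxma and Weststrate [2] found a pseudo-conservation law for the mean waiting times. For two queues, Dorsman, Boxma and van der Mei [3] obtained the queue-length and waiting-time transforms as infinite products, together with their heavy-traffic limits. Chu, Liu and Wu [1] added priorities and studied large switch-over times.

When Chu, Liu and Wu tried to simulate a system with both a high load and large random switch-over times, the runs became prohibitively long. They posed the construction of an effective simulation method for this regime as an open problem [1, Sections 7 and 8].

The difficulty is familiar from other queues. Whitt [4] and Asmussen [5] showed that $(1-\rho)^{-2}$ is the relevant run length in heavy traffic. Perfect samplers, such as those for multi-server queues in [6, 7], remove the initial bias, but they still follow a trajectory until it has forgotten its starting point. For cyclic polling, the descendant set approach [8] and transform inversion [9] iterate over past cycles, and the number of cycles needed grows like $(1-\rho)^{-1}$.

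Here we show that the approach to equilibrium can be skipped. For a fixed exhaustive model with light tails and computable moments, the steady state can be sampled within total variation distance $\eta$ in expected time polynomial in
$$\log\frac1{1-\rho}+\log r+\log\frac1\eta .$$
The bound is uniform in $\rho$ and $r$ as soon as one switch-over time has a density. In the absence of any regularity it is multiplied by $\min\{1+r(1-\rho),(1-\rho)^{-1}\}$. For waiting times we also need a fast sampler for sums of service times. The exponential model on which the simulation in [1] failed meets all these conditions. Since the error is measured in total variation and without scaling, it controls every event. We know of no earlier method that achieves this for polling systems at a cost subpolynomial in $(1-\rho)^{-1}$, even under cyclic routing. Our result is a complexity bound: the degree of the polynomial depends on the model and has not been optimized.

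The algorithm replaces a long stretch of visits by one draw from a finite distribution with almost the same low-order moments. The stretches become shorter as the observation time approaches. Cubature on such a graded mesh is due to Kusuoka [10] and Lyons and Victoir [11] for diffusions; see also Litterer and Lyons [12]. Filipović, Larsson and Pulido [13] construct cubature rules for processes that preserve polynomials. The principle that Poisson mixtures with matching moments are close in total variation is used by Wu and Yang [14]. From polling theory we take the branching structure of Resing [15], a state description related to the station times of Ferguson and Aminetzah [16], and the priority decomposition of Kella and Yechiali [17]. The main new step is an error estimate that is exponentially small in the number of moments and uniform in the load. It must allow for random routing, which changes individual queue lengths by amounts comparable to their size within a few visits.

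Section 2 describes the model, and Section 3 contains preliminary estimates. The algorithm is given in Section 4 and analyzed in Section 5, which contains the two main theorems. Section 6 discusses the limiting regimes, and Section 7 lists some open questions.

## 2. Model description

A single server attends queues $Q_1,\dots,Q_N$, where $N\ge2$. Each queue has one or more customer classes, ordered by non-preemptive priority, with FCFS service within a class. Class $\alpha$ has Poisson arrivals of rate $\lambda_\alpha=\rho\hat\lambda_\alpha>0$ and service times $B_\alpha$ of positive mean. We normalize so that $\sum_\alpha\hat\lambda_\alpha\mathbb EB_\alpha=1$, and put $\rho_\alpha=\lambda_\alpha\mathbb EB_\alpha$.

Latin indices refer to queues. Thus $\lambda_j$, $B_j$ and $\rho_j=\rho\hat\rho_j$ are the total arrival rate, the mixed service time and the load of $Q_j$, and $\theta_j$ is the busy period of the corresponding $M/G/1$ queue. Note that $\hat\rho_j<1$. A tilde denotes a Laplace–Stieltjes transform.

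Queues are served exhaustively. After leaving $Q_i$, the server goes to $Q_j$ with probability $p_{ij}$, which takes a switch-over time $rS_{ij}$. The matrix $(p_{ij})$ is irreducible, and $p_{ii}>0$ is allowed. At least one pair has $p_{ij}\mathbb ES_{ij}>0$. The server keeps moving when the system is empty, and all primitive variables are independent.

The model is fixed except for $\rho\in[\frac12,1)$ and $r\ge1$. The accuracy is $\eta\in(0,\frac12)$. We put
$$\varepsilon=1-\rho,\qquad L=\log\frac r{\varepsilon\eta},$$
and for simplicity take $\rho,r,\eta$ to be rationals with $O(L)$ digits. Positive constants $C,c$ depend only on the fixed model and may change from line to line.

As is usual in simulation [18], uniform, binomial and Poisson variates have unit cost, as does the arithmetic needed to combine variates. All moment and cubature calculations are done with rationals and charged per bit operation.

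**Assumption 1.** Each $B_\alpha$ and $S_{ij}$ has a finite exponential moment, and $S_{ij}$ can be sampled at unit cost. The numbers $p_{ij}$ and $\hat\lambda_\alpha$, and the $m$th moments of $B_\alpha$ and $S_{ij}$, can be computed within $2^{-t}$ in time polynomial in $m$ and $t$.

This assumption is in force throughout. The next one is required only in the theorem on waiting times.

**Assumption 2.** A sum of $n$ independent copies of $B_\alpha$ can be sampled in expected time polynomial in $\log(n+2)$.

It holds for deterministic and gamma service times and their finite mixtures.

We say that *condition (C)* holds if at least one pair with $p_{ij}>0$ satisfies Cramér's condition
$$\limsup_{|t|\to\infty}|\mathbb Ee^{\mathrm itS_{ij}}|<1 .$$
An absolutely continuous component is sufficient. Define
$$\kappa=\begin{cases}1&\text{if (C) holds},\\ 1+r\varepsilon&\text{otherwise.}\end{cases}$$

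## 3. Preliminary

The service order does not affect visit times or queue lengths at polling epochs. We therefore merge the classes of each queue until Section 5.2.

### 3.1. Tours and ages

Choose a pair with $p_{ij}\mathbb ES_{ij}>0$, taking one that satisfies Cramér's condition if (C) holds. Relabel the queues so that this pair is $(i^*,1)$. Fix a feasible sequence $w$ of visits that contains every queue and ends with $i^*,1$.

A *step* is a switch-over together with the following visit. A *tour* starts when the server leaves $Q_1$, and ends as soon as the latest visits within it spell $w$. The routes of successive tours are i.i.d. The number $T$ of steps in a tour satisfies $\mathbb P(T>t)\le Ce^{-ct}$.

The *age* $A_j$ is the time since the server last left $Q_j$. Arrivals at $Q_j$ during this time have not influenced the server. Hence, at a visit completion and given the server's history, the queue lengths are independent Poisson variables with means $\lambda_jA_j$. A step to $Q_j$ with switch-over time $rS$ gives
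$$A_j'=0,\qquad A_k'=A_k+rS+V\quad(k\ne j),\tag{1}$$
where $V$ is the sum of a Poisson$(\lambda_j(A_j+rS))$ number of independent copies of $\theta_j$.

Let $Z_n$ and $X_n$ be the vectors of ages and queue lengths after $n$ tours. Then $(Z_n)$ is a Markov chain on $\{a\in\mathbb R_+^N:a_1=0\}$. We denote its transition operator by $P$. We use the dual norms
$$|a|=\sum_j\rho_j|a_j|,\qquad\|u\|_*=\max_j|u_j|/\rho_j,$$
and for matrices the operator norm induced by $|\cdot|$.

By (1), $\mathbb E[A'\mid A,S]=M_j(A+rS\mathbf 1)$ for a matrix $M_j$. In the coordinates $\rho_ka_k$, this matrix describes the motion of a particle. A particle at $Q_j$ moves to $Q_k$, $k\neq j$, with probability $\rho_k/(1-\rho_j)$, and is killed with probability $\varepsilon/(1-\rho_j)\in[\varepsilon,C\varepsilon]$. A particle elsewhere stays in place.

During $w$, the particle can wait for the server and then move each time to the next different queue on the route. This gives a constant $\gamma>0$ with the following property.

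**(W)** From any position at the start of $w$, the particle is at $Q_1$ with probability at least $\gamma$ when the final run of consecutive visits to $Q_1$ begins.

Let $M$ be the product of the step matrices of a tour with $T$ steps. The server meets the particle at least once in a tour. Together with (W), this gives for $a\ge0$
$$(1-C\varepsilon T)|a|\le|Ma|\le\rho|a|,\qquad (Ma)_k\ge c(1-C\varepsilon T)|a|\quad(k\ge2).\tag{2}$$

Let $M^\circ$ be the same product for $\rho=1$. It preserves $\sum_j\rho_jv_j$, and its particle ends at $Q_2$ with probability bounded below. By telescoping and by Doeblin's argument, after decreasing $\gamma$ if necessary,
$$\|M-M^\circ\|\le C\varepsilon T,\qquad |M^\circ v|\le(1-\gamma)|v|\quad\text{if }\textstyle\sum_j\rho_jv_j=0.\tag{3}$$

### 3.2. Generating functions

For $u\in\mathbb C^N$ with nonnegative real parts, let $F_ju$ be obtained by replacing $u_j$ with $\lambda_j\big(1-\widetilde\theta_j(\sum_{k\ne j}u_k)\big)$. Let $s$ be the sum of the coordinates of $F_ju$. Equation (1) and the busy-period equation give
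$$\mathbb E[e^{-u\cdot A'}\mid A]=\widetilde S(rs)\,e^{-F_ju\cdot A},\qquad (F_ju)_j=\lambda_j(1-\widetilde B_j(s)).\tag{4}$$

For $|z_j|\le1$, put $u^{(0)}_j=\lambda_j(1-z_j)$ and $\chi_z(a)=e^{-u^{(0)}\cdot a}$, so that $\mathbb E[z^{X_n}\mid Z_0=a]=P^n\chi_z(a)$. Fix the routes of the $n$ tours and apply (4) backwards. Writing $u^{(k)}$ for the vector obtained after the last $k$ tours, we get
$$\mathbb E[z^{X_n}\mid Z_0=a,\text{ routes}]=Ge^{-u\cdot a},\qquad u=u^{(n)}.\tag{5}$$
Here $G$ is the product of the switch-over factors, so $|G|\le1$. Neither $G$ nor $u$ depends on $a$.

**Lemma 1.** *For all $n\ge1$, all routes and all $|z_j|\le1$,*
$$\|u\|_*\le C\min\{\rho^n,1/n\},\qquad\operatorname{Re}u_j\ge cn|u_j|^2.\tag{6}$$
*If (C) holds and $u\ne0$, then*
$$|G|\le\exp\Big\{-c\Big(n-C\log\frac C{\|u\|_*}\Big)\min\{1,r^2\|u\|_*^2\}\Big\}.\tag{7}$$

*Proof.* Since $|1-\widetilde\theta_j(s)|\le|s|\,\mathbb E\theta_j$, we have
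$$\frac{|(F_ju)_j|}{\rho_j}\le\sum_{k\ne j}\frac{\rho_k}{1-\rho_j}\,\frac{|u_k|}{\rho_k}.$$
The weights are the transition probabilities of the particle. Hence no step increases $\|\cdot\|_*$, and $y_k=\|u^{(k)}\|_*$ satisfies $y_0\le C$ and $y_{k+1}\le\rho y_k$.

Let $s_k$ be the sum of the coordinates of $F_1u^{(k)}$, and put $\phi(s)=|1-\widetilde B_1(s)|/\mathbb EB_1$. Then $\phi(s_k)\le|s_k|\le y_k$. Because $F_1F_1=F_1$, property (W) and (4) yield
$$y_{k+1}\le\gamma\phi(s_k)+(1-\gamma)y_k.\tag{8}$$

First take $z=0$, so that all quantities are nonnegative. The function $\phi$ is increasing on $[0,\infty)$, and $\phi(y)\le y-cy^2$ on bounded intervals. Thus $y_{k+1}\le y_k-cy_k^2$, and so $y_n\le C/n$.

As a function of $z$, the quantity $1-u_j/\lambda_j$ is a composition of probability generating functions. It therefore equals $1-q+q\zeta$, where $|\zeta|\le1$ and $\lambda_jq\le C/n$ is the value of $u_j$ at $z=0$. Hence $u_j=\lambda_jq(1-\zeta)$. Since $|1-\zeta|^2\le2\operatorname{Re}(1-\zeta)$, this proves (6).

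Now assume (C), and let $S,S'$ be independent copies of $S_{i^*1}$. For $x\ge0$ and real $y$,
$$1-e^{-x}\cos y\ge\max\{1-e^{-x},\tfrac12(1-\cos y)\}.$$
For $s=\sigma+\mathrm it$ with $\sigma\ge0$, apply this with $x=\sigma(S+S')$ and $y=t(S-S')$. Taking expectations gives
$$1-|\widetilde S(s)|^2\ge\max\big\{1-\widetilde S(\sigma)^2,\tfrac12(1-|\widetilde S(\mathrm it)|^2)\big\}\ge c\min\{1,|s|^2\},$$
where the last step uses Cramér's condition.

If $|s_k|<y_k/2$, then (8) gives $y_{k+1}\le(1-\gamma/2)y_k$. This can happen for at most $C\log(C/y_n)$ indices $k<n$. All other indices have $|s_k|\ge y_n/2$. As $G$ contains the factors $\widetilde S(rs_k)$, inequality (7) follows. ∎

### 3.3. Moments

Let $\Lambda\ge2$ be an integer. We write $x\lesssim y$ for $x\le\Lambda^Cy$, and $\|Y\|_\Lambda=(\mathbb E|Y|^\Lambda)^{1/\Lambda}$. For martingale differences $d_k$, Burkholder's inequality [19] and Minkowski's inequality give
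$$\Big\|\sum_kd_k\Big\|_\Lambda\le C\Lambda\Big(\sum_k\|d_k\|_\Lambda^2\Big)^{1/2}.\tag{9}$$

The next lemma shows that the large fluctuations caused by random routing disappear once the last few routes are known.

**Lemma 2.** *Consider $\ell$ tours from $Z_0=a$. Each has either its usual random route or a prescribed route of at most $\Lambda$ steps. Put $x=|a|+r\min\{\ell,1/\varepsilon\}$.*

1. *For $k\le\ell$ we have $\|Z_k\|_\Lambda\lesssim x$.*
2. *Suppose $(1-\gamma)^\Lambda\le\varepsilon$. Then*
$$\big\|\,|Z_\ell|-\mathbb E|Z_\ell|\,\big\|_\Lambda\lesssim\sqrt\ell\,\big(\sqrt x+r+\varepsilon|a|\big).$$
*If moreover $\ell\ge\Lambda$ and the last $\Lambda$ routes are prescribed, the same bound holds for $\|Z_\ell-\mathbb EZ_\ell\|_\Lambda$.*

*Proof.* Since $\rho_j\le\hat\rho_j<1$, the busy periods have an exponential moment uniformly in $\rho$. Given $A_j+rS=t$, the visit time therefore satisfies $\mathbb Ee^{\pm h(V-\mathbb EV)}\le e^{Cth^2}$ for $0\le h\le c$. Taking $h=c/\sqrt{1+t}$ gives $\|V-\mathbb EV\|_\Lambda\le C\Lambda\sqrt{1+t}$.

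Consider one tour with a given route of $T$ steps. Let $m$ be the largest $L^\Lambda$ norm of the age vectors at its start and after its steps. Each step adds to $M_jA$ a term of norm $\lesssim r+\sqrt m$, and $\|M_j\|\le1$. Hence $m\lesssim|a|+T(r+\sqrt m)$. With $\xi=Z_1-Ma$, we obtain
$$m\lesssim|a|+T^2r,\qquad\|\xi\|_\Lambda\lesssim T^2(r+\sqrt{|a|}).\tag{10}$$
The mean of $\xi$ given the route is a vector $g\ge0$ that does not depend on $a$. It satisfies $cr\le|g|\le CrT$, the lower bound coming from the last switch-over.

Now write $Z_k=M^{(k)}Z_{k-1}+\xi_k$, where the $k$th tour has matrix $M^{(k)}$, length $T_k$ and conditional mean $g_k$. Put $\tau=\min\{\ell,1/\varepsilon\}$ and $m_*=\max_{k\le\ell}\|Z_k\|_\Lambda<\infty$. The $k$th route is independent of $Z_{k-1}$, so (10) gives $\|\xi_k\|_\Lambda\lesssim r+\sqrt{m_*}$.

Given all routes, the variables $\xi_k-g_k$ are martingale differences. Iterating the recursion, and using $\|M^{(k)}\|\le\rho$ and (9), gives
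$$m_*\lesssim|a|+r\tau+\sqrt\tau\,(r+\sqrt{m_*}).$$
This proves part 1.

For part 2, put $\bar M_k=\mathbb EM^{(k)}$. Then
$$Z_\ell-\mathbb EZ_\ell=\sum_{k=1}^\ell\bar M_\ell\cdots\bar M_{k+1}\big[(M^{(k)}-\bar M_k)Z_{k-1}+\xi_k-\mathbb E\xi_k\big],\tag{11}$$
and the summands are martingale differences in the natural filtration. For $k\le\ell-\Lambda$,
$$\|\bar M_{k+\Lambda}\cdots\bar M_{k+1}(M^{(k)}-\bar M_k)\|\le C\varepsilon(T_k+\Lambda^2)+2(1-\gamma)^\Lambda\lesssim\varepsilon T_k .$$
Indeed, by (3), replacing every matrix with its version for $\rho=1$ costs at most the first term. After this replacement the last factor maps into $\{v:\sum\rho_jv_j=0\}$, which the other factors preserve and contract.

If the last $\Lambda$ routes are prescribed, then $M^{(k)}=\bar M_k$ for $k>\ell-\Lambda$. Every summand in (11) thus has norm $\lesssim\varepsilon x+r+\sqrt x$. Since $\varepsilon x\le\varepsilon|a|+r$, inequality (9) gives the vector bound.

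For the scalar bound, apply $v\mapsto\sum\rho_jv_j$ to (11). The matrices $M^\circ$ preserve this functional. The same replacement therefore handles $k>\ell-\Lambda$ without any condition on the last routes. ∎

By (2), we also have
$$\mathbb E|Z_k|\ge(1-C\varepsilon\,\mathbb ET_k)^+\,\mathbb E|Z_{k-1}|+cr.\tag{12}$$

By (5) and (6), $|P^n\chi_z(a)-P^n\chi_z(a')|\le C\rho^n|a-a'|$. Take $a'=Z_k$ and use Lemma 2 with $\Lambda=2$. It follows that $(Z_n,X_n)$ converges in law to a steady state $(Z_\infty,X_\infty)$ that does not depend on $a$, and that
$$|\mathbb Ez^{X_\infty}-P^n\chi_z(a)|\le C\rho^n(|a|+r/\varepsilon).\tag{13}$$
Lemma 2 also gives $\|Z_\infty\|_\Lambda\lesssim r/\varepsilon$, and hence $\|X_\infty\|_\Lambda\lesssim r/\varepsilon$.

## 4. Simulation method

From now on, $\Lambda$ is the least even integer exceeding $C_0L$. The constant $C_0$ is chosen last and sufficiently large, and the constants $C,c$ do not depend on it. In particular, $(1-\gamma)^\Lambda\le\varepsilon$, and the quantities below that are $\lesssim r/\varepsilon$ are at most $e^{\Lambda/2}$.

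Let $\mathcal P$ be the space of polynomials of degree at most $\Lambda$ in $a_2,\dots,a_N$. Its dimension is at most $(\Lambda+1)^{N-1}$. We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$.

Two lemmas prepare the algorithm. The first computes moments over many tours, and the second turns moments into a distribution.

**Lemma 3.** *The operator $P$ preserves $\mathcal P$, and $\|P^kf\|_1\le e^{\Lambda^2}\|f\|_1$ for all $k$. Given a rational $Z_0=a$ and the last $\Lambda$ of $\ell$ routes, the conditional moments of $Z_\ell$ of degree at most $\Lambda$ can be computed within $2^{-t}$. The time is polynomial in $\Lambda$, $t$, $\log\ell$, the total length of these routes and the number of digits of $a$.*

*Proof.* The cumulants of $V$ in (1) are proportional to $A_j+rS$. A step therefore maps polynomials in the ages to polynomials of no larger degree. Its matrix is determined by the first $\Lambda$ moments of $S$ and $\theta_j$. The latter follow from the busy-period equation by power series arithmetic, with divisions by $1-\rho_j\ge c$.

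For a monomial $f$ and $a$ in the unit cube, Lemma 2 gives $|P^kf(a)|\le e^{\Lambda^2/2}$. By Lagrange interpolation, the coefficient norm of an element of $\mathcal P$ is at most $C^\Lambda$ times its supremum on the cube. This proves the norm bound. Similarly, by (10), the operator of a given tour with $T$ steps has norm at most $e^{\Lambda^2}T^{2\Lambda}$.

Since $T$ has an exponential tail, tours of polynomial length determine $P$ to any polynomial number of digits. We sum over these tours by dynamic programming, recording the step number and the latest visits, up to the length of $w$. We then compute $P^{\ell-\Lambda}$ by repeated squaring and multiply by the operators of the given routes. There are polynomially many matrix operations, and each loses at most polynomially many digits. Polynomial working precision therefore suffices. ∎

**Lemma 4.** *Fix $d$. Let $\mu$ be a probability measure on $\mathbb R_+^d$ with $\int(1+\max_jy_j)^{\Lambda+1}d\mu\le H$, and let $0<\delta<1$. One can compute a finitely supported probability measure $\nu$ on $\mathbb R_+^d$, with rational atoms and weights, whose moments of degree at most $\Lambda$ are within $\delta$ of those of $\mu$. Only $H$ and these moments of $\mu$ are needed. The running time and the required number of digits are polynomial in $\Lambda$ and $\log(H/\delta)$.*

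*Proof.* Put $D=\lceil18H/\delta\rceil$ and $\delta'=2H/D^{\Lambda+1}$. Let $\varphi(t)$ be the vector of monomials of degree at most $\Lambda$ in $t$. Let $m$ be a rational vector within $\delta'/2$ of $\int\varphi(y/D)\,d\mu$ in the maximum norm. Truncating each coordinate of $y$ at $D$ changes this integral by at most $H/D^{\Lambda+1}$. Hence $m$ is within $\delta'$ of the convex hull of $\varphi([0,1]^d)$.

For each rational vector $f$ with $\|f\|_1\le1$, there is consequently a point $t$ of the cube with $f\cdot(m-\varphi(t))\le\delta'$. In a fixed number of real variables, solvability of a system of polynomial inequalities is decidable in time polynomial in their number, degrees and bit length [20]. Also, $f\cdot\varphi$ is $\Lambda$-Lipschitz on the cube in the maximum norm. Repeated bisection of the cube therefore finds, in polynomial time, a rational $t$ with
$$f\cdot(m-\varphi(t))\le2\delta'.$$

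Run the ellipsoid method [21, Chapter 3] on the vectors $f$, starting from the unit ball. If the current centre has $\|f\|_1>1$, cut with the constraint $\|f\|_1\le1$. Otherwise find a point $t_i$ as above, and cut with the violated constraint $f\cdot(m-\varphi(t_i))\ge3\delta'$. After polynomial time, the set satisfying all these constraints lies in an ellipsoid of smaller volume than an $\ell^1$-ball of radius $\delta'/2$.

Suppose that $m$ were farther than $8\delta'$ from the convex hull of the $\varphi(t_i)$. Separation would give $f_0$ with $\|f_0\|_1=1$ and $f_0\cdot(m-\varphi(t_i))>8\delta'$ for all $i$. Since $\|m-\varphi(t_i)\|_\infty\le2$, the $\ell^1$-ball of radius $\delta'/2$ about $f_0/2$ would satisfy all constraints. This is a contradiction.

Linear programming thus gives probability weights on the $t_i$ that reproduce $m$ within $8\delta'$. Put these weights on the points $Dt_i$. The moment errors are at most $9\delta'D^\Lambda\le\delta$. ∎

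The algorithm uses an integer $b$, which depends only on the model and is fixed in Section 5.1. Put
$$n_0=\lceil\Lambda/\varepsilon\rceil,\qquad a_0=\lceil r/\varepsilon\rceil(0,1,\dots,1),\qquad\delta=e^{-\Lambda^3}.$$

**Algorithm 1.**

1. Set $a=a_0$ and $n=n_0$.
2. While $\ell:=\lfloor n/(\kappa\Lambda^b)\rfloor\ge\Lambda^b$, make the following *leap*.
   - Draw the routes of $\Lambda$ independent tours.
   - Let $\mu$ be the law of $Z_\ell$ given $Z_0=a$ and given that these are the last $\Lambda$ routes.
   - Use Lemmas 3 and 4 to compute $\nu$, matching the moments of $\mu$ of degree at most $\Lambda$ within $\delta$.
   - Replace $a$ by a sample from $\nu$, and $n$ by $n-\ell$.
3. Draw independent Poisson$(\lambda_ja_j)$ queue lengths, simulate the remaining $n$ tours, and return the final queue-length vector $\widehat X$.

The bound $H$ for Lemma 4 comes from part 1 of Lemma 2, applied with an exponent larger than $\Lambda$ and the lengths of the drawn routes.

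In stage 3 each visit is simulated by generations. We draw the total service time of all customers currently at the queue, then the Poisson numbers of arrivals during that time, and repeat. A visit to $Q_j$ that starts with $k$ customers takes $O(\log(k+2))$ generations on average, because generation $i$ has mean size $k\rho_j^i$. This procedure uses Assumption 2, which we remove in the proof of Theorem 1.

## 5. Analysis

Call a quantity *negligible* if it is at most $(\Lambda r/\varepsilon)^Ce^{-c\Lambda}$. Such a quantity is smaller than $\eta$ once $C_0$ is large enough.

### 5.1. Error of a leap

The schedule of leaps is deterministic. If a leap has length $\ell$ and $n$ tours remain after it, then
$$\ell\ge\Lambda^b,\qquad n\ge\tfrac12\kappa\Lambda^b\ell,\qquad\varepsilon\ell\le2\Lambda^{1-b}.\tag{14}$$
For $b\ge2$, it follows that leaps occur only if $1/\varepsilon\ge\Lambda^b$.

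Let $\widehat Z_k$ be the state of the algorithm after leaps covering $k$ tours, and let $Z_k$ be the true chain started at $a_0$. Averaging $\mu$ over the drawn routes gives $P^\ell(a,\cdot)$. Telescoping therefore gives
$$\mathbb Ef(\widehat Z_k)-\mathbb Ef(Z_k)=\sum_{\text{leaps}}\mathbb E\int P^{k-k'}f\,d(\nu-\mu),\tag{15}$$
where the sum is over the leaps ending at times $k'\le k$. For $f\in\mathcal P$, Lemma 3 bounds the absolute value of (15) by $n_0\delta e^{\Lambda^2}\|f\|_1$. In particular, $\mathbb E|\widehat Z_k|\lesssim r/\varepsilon$.

**Lemma 5.** *There is an integer $b_1\ge2$, depending only on the model, with the following property. If $b\ge b_1$, the state $a$ at the start of any given leap satisfies*
$$|a|\le\Lambda^{b_1}r/\varepsilon,\qquad r^2\le\Lambda^{2b_1}(1+r\varepsilon)(1+|a|)\tag{16}$$
*with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Put $m_k=\mathbb E|Z_k|$. Lemma 2 and (12) give $cr/\varepsilon\le m_k\lesssim r/\varepsilon$. For $k\le n_0$, Lemma 2 also gives
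$$\big\|\,|Z_k|-m_k\big\|_\Lambda\le R_0:=\Lambda^C\,\frac r\varepsilon\,\big(r^{-1/2}+\varepsilon^{1/2}\big).$$
On the state space, $f(a)=(|a|-m_k)^\Lambda$ is a polynomial with $\|f\|_1\le e^{\Lambda^2}$. By (15), $\mathbb Ef(\widehat Z_k)\le2R_0^\Lambda$. By Markov's inequality, $|\widehat Z_k|$ is within $eR_0$ of $m_k$ with probability at least $1-2e^{-\Lambda}$.

For large $b_1$ this gives the first inequality in (16). The second is trivial if $r\le\Lambda^{b_1}$. Otherwise both $r$ and $1/\varepsilon$ are at least $\Lambda^{b_1}$, so $eR_0\le m_k/2$ for large $b_1$. Then $r\varepsilon|a|\ge cr^2$, which suffices. ∎

The following proposition is the main estimate. At each frequency, either the leap is accurate because moments match, or the remaining tours suppress that frequency.

**Proposition 1.** *The integer $b$ can be chosen, depending only on the model, so that the following holds. Consider a leap from a state satisfying (16), in which every drawn route has at most $\Lambda$ steps. If $n$ tours remain after it, then*
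$$\Big|\int P^n\chi_z\,d(\nu-\mu)\Big|\le Ce^{-\Lambda}\qquad\text{for all }|z_j|\le1 .$$

*Proof.* Put $x=|a|+r\ell$, let $\bar y$ be the mean of $\mu$, and let $|\cdot|_2$ be the Euclidean norm. By Lemma 2 and (16), there is an integer $b_2$, independent of $b$, such that
$$\int|y-\bar y|_2^\Lambda\,d\mu\le R^\Lambda,\qquad R=\Lambda^{b_2}\sqrt{\ell(x+r^2)} .$$
We fix $b=4(b_1+b_2+1)$.

Both $|\bar y|$ and $R$ are $\lesssim r/\varepsilon$. As $\Lambda$ is even, $|y-\bar y|_2^\Lambda$ belongs to $\mathcal P$, and its coefficient norm is at most $e^{C\Lambda^2}$. Hence
$$\int|y-\bar y|_2^\Lambda\,d\nu\le2R^\Lambda.\tag{17}$$
By (14), $\varepsilon\sum_{k\le\ell}\mathbb ET_k\le C\varepsilon\ell\le C\Lambda^{1-b}$. Iterating (12) therefore gives $\mathbb E|Z_{\ell-1}|\ge cx$. Applying (2) to the last tour gives
$$\bar y_j\ge cx\qquad(j\ge2).\tag{18}$$

Now condition on the routes of the remaining $n$ tours. By (5), it suffices to bound $\big|G\int e^{-u\cdot y}d(\nu-\mu)\big|$. Put $U=|(u_2,\dots,u_N)|_2$, and recall that $y_1=0$. By (6), $U\le C/n$. There are three cases.

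*Case 1: $UR\le1$.* The Taylor polynomial of $e^{-u\cdot y}$ at $\bar y$ of degree $\Lambda-1$ has coefficient norm at most $e^{C\Lambda^2}$. Since $\operatorname{Re}(u\cdot y)\ge0$ on the orthant, the remainder is at most $(U|y-\bar y|_2)^\Lambda/\Lambda!$. The error is therefore at most
$$\delta e^{C\Lambda^2}+3/\Lambda!\le e^{-\Lambda}.$$

*Case 2: $nU^2x\ge\Lambda^{b/2}$.* From $U\le C/n$ and (14), we get $x\ge c\Lambda^{b/2}n\ge\Lambda^b\ell$. Also $x^2\ge r^2\ell^2\ge\Lambda^br^2\ell$. Consequently
$$R^2\le2\Lambda^{2b_2-b}x^2 .$$
By (17), (18) and Markov's inequality, under both $\mu$ and $\nu$ we have $y_j\ge cx/2$ for all $j\ge2$, outside a set of probability at most $2e^{-\Lambda}$. At such points (6) gives
$$\operatorname{Re}(u\cdot y)\ge cnU^2x\ge\Lambda .$$
Both integrals are therefore at most $3e^{-\Lambda}$ in absolute value.

*Case 3: $UR>1$ and $nU^2x<\Lambda^{b/2}$.* By (14), $nU^2(x+r^2)\ge\frac12\kappa\Lambda^{b-2b_2}$, and so
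$$nU^2r^2\ge\tfrac14\kappa\Lambda^{b-2b_2}.\tag{19}$$
If (C) fails, then $\kappa=1+r\varepsilon$, and (16) gives $r^2\le\Lambda^{2b_1}\kappa x$. Then (19) implies $nU^2x\ge\frac14\Lambda^{b-2b_1-2b_2}\ge\Lambda^{b/2}$, a contradiction.

Thus (C) holds. Since $\|u\|_*\ge cU>c/R\ge ce^{-\Lambda}$, the logarithmic term in (7) is at most $C\Lambda\le n/2$. By (7), (14) and (19),
$$|G|\le\exp\big(-c\min\{n,nr^2U^2\}\big)\le e^{-\Lambda}.$$
Both integrals have absolute value at most one, which settles this case. ∎

### 5.2. Joint number of customers at polling epochs

**Proposition 2.** *The total variation distance between $\widehat X$ and $X_\infty$ is negligible. Stage 2 of Algorithm 1 has expected running time $\lesssim\min\{\kappa,1/\varepsilon\}$. Under Assumption 2, so does stage 3.*

*Proof.* Apply (15) with $f=P^n\chi_z$, where $n$ is the number of tours in stage 3. There are at most $n_0$ leaps. At each of them, the hypotheses of Proposition 1 fail with probability at most $2e^{-\Lambda}+C\Lambda e^{-c\Lambda}$. Together with (13) and $\rho^{n_0}\le e^{-\Lambda}$, this shows that
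$$\Delta=\sup_{|z_j|\le1}\big|\mathbb Ez^{\widehat X}-\mathbb Ez^{X_\infty}\big|$$
is negligible.

By Cauchy's formula, corresponding point probabilities of $\widehat X$ and $X_\infty$ differ by at most $\Delta$. Since $\|X_\infty\|_\Lambda\lesssim r/\varepsilon$, a box with $(\Lambda^Cr/\varepsilon)^N$ lattice points contains $X_\infty$ with probability at least $1-e^{-\Lambda}$. The total variation distance is thus
$$\sum_k\big(\mathbb P(X_\infty=k)-\mathbb P(\widehat X=k)\big)^+\le(\Lambda^Cr/\varepsilon)^N\Delta+e^{-\Lambda},$$
which is negligible.

Each leap removes at least a fraction $1/(2\kappa\Lambda^b)$ of the remaining tours. There are thus at most $2\kappa\Lambda^b\log n_0$ leaps, after which fewer than $\kappa\Lambda^{2b}$ tours remain. Both numbers are also at most $n_0$, so both are $\lesssim\min\{\kappa,1/\varepsilon\}$.

The cost of a leap is polynomial in $\Lambda$, the lengths of its drawn routes and the number of digits of its initial state $a$. By Lemma 4, the number of digits of its output is polynomial in $\Lambda$, these lengths and $\log(2+|a|)$. Route lengths have exponential tails, and $\mathbb E|\widehat Z_k|\le e^\Lambda$. The expected cost of a leap is therefore $\lesssim1$.

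In stage 3 the mean queue lengths are $\lesssim r/\varepsilon$. Simulation by generations therefore has expected cost $\lesssim1$ per tour. ∎

We pass from the ends of tours to other epochs by rejection. Suppose that a trial started from $X_\infty$ succeeds with probability at least $\Lambda^{-C}$. Starting it from $\widehat X$ changes both the success probability and the law of the accepted output negligibly. By Wald's identity, repeating independent trials until the first success multiplies the expected cost by at most $\Lambda^C$.

**Theorem 1.** *Fix a model as in Section 2 that satisfies Assumption 1, and a queue $Q_i$. There are a constant $K$ and a randomized algorithm with the following property. For all inputs $\rho\in[\frac12,1)$, $r\ge1$ and $\eta\in(0,\frac12)$, the output is within total variation distance $\eta$ of the stationary joint number of customers of all classes at a polling epoch of $Q_i$. The expected running time is at most*
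$$K\min\Big\{\kappa,\frac1{1-\rho}\Big\}\Big(\log\frac r{(1-\rho)\eta}\Big)^K,\tag{20}$$
*where $\kappa=1$ under condition (C), and $\kappa=1+r(1-\rho)$ otherwise.*

*Proof.* A tour started from $X_\infty$ contains $J$ visits to $Q_i$, where $1\le J\le T$. Let $Y_1,\dots,Y_J$ be the queue-length vectors at their beginnings. The stationary law at polling epochs of $Q_i$ is
$$\frac1{\mathbb EJ}\,\mathbb E\sum_{j\le J}\mathbf 1\{Y_j\in\cdot\}.$$
In a trial, we simulate one tour, draw $j$ uniformly from $\{1,\dots,\Lambda\}$, and accept $Y_j$ if $j\le J$. The success probability is at least $1/\Lambda$, and the omitted mass $\mathbb E(J-\Lambda)^+$ is negligible. Finally we assign each customer at $Q_k$ independently to a class $\alpha$ of that queue, with probability $\lambda_\alpha/\lambda_k$. This is correct because the classes of the waiting customers have not influenced the past. By Proposition 2, the theorem follows under Assumption 2.

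To remove that assumption, apply Lemma 4 to $B_j$ with $d=1$ and $\delta=e^{-\Lambda^3}$. This gives a finitely supported variable $B_j'$. Use $B_j'$ in place of $B_j$ in stage 3 and in the extra tour. Its sums can be drawn from a multinomial vector at cost $\lesssim1$. The loads change by at most $C\delta<\varepsilon/2$, so the running-time bound is preserved.

It remains to bound the additional error. Since $\mathbb EB_j^\Lambda\le C^\Lambda\Lambda!$, Taylor's formula gives $|\widetilde B_j(s)-\widetilde B_j'(s)|\le e^{-\Lambda}$ for $\operatorname{Re}s\ge0$ and $|s|\le c$. The difference is analytic and bounded by 2 in the right half-plane. By the two-constants theorem, it is at most $2e^{-c\Lambda}$ on any fixed compact subset of the open half-plane. The two bounds together cover the disc $\{\lambda(1-z):|z|\le1\}$, where $\lambda=\sum_k\lambda_k$, uniformly in $\rho$.

Each point probability of the total number of arrivals during one service therefore changes by at most $2e^{-c\Lambda}$. The original number has an exponential tail, so its law changes by at most $C\Lambda e^{-c\Lambda}$ in total variation. Couple the two simulations service by service. The expected number of services in the original simulation is $\lesssim r/\varepsilon^2$, so the coupling fails with negligible probability. ∎

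### 5.3. Waiting time

Fix a class $\alpha$ at $Q_i$. Let $\mathcal H$ and $\mathcal L$ be the sets of classes at $Q_i$ with higher and lower priority, and put $\mathcal E=\mathcal H\cup\{\alpha\}$. Let $I$ be the stationary intervisit time of $Q_i$. For a nonnegative variable $B$, let $B^{\rm res}$ have density $\mathbb P(B>t)/\mathbb EB$.

We use the vacation decomposition of [17], which [1] applies to two priority levels. For completeness we derive the form that we need.

Regard the intervisit periods of $Q_i$ and the services of classes in $\mathcal L$ as vacations. Let $Y$ be the unfinished work of the classes in $\mathcal E$ plus the remaining vacation time. It decreases at unit rate and jumps at arrivals of classes in $\mathcal E$. Whenever it reaches zero, it jumps by the length of a new vacation. That length does not depend on later arrivals at $Q_i$, so these arrivals see time averages.

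Intervisit periods begin at rate $(1-\rho_i)/\mathbb EI$, and services of class $\beta$ at rate $\lambda_\beta$. Balancing the drift and the jumps of $e^{-sY}$ in steady state gives
$$s\widetilde Y(s)=\widetilde Y(s)\sum_{\beta\in\mathcal E}\lambda_\beta(1-\widetilde B_\beta(s))+\sum_{\beta\in\mathcal L}\lambda_\beta(1-\widetilde B_\beta(s))+\frac{1-\rho_i}{\mathbb EI}(1-\widetilde I(s)).$$
Equivalently,
$$\widetilde Y(s)=\frac{(1-\rho_i)\widetilde I^{\rm res}(s)+\sum_{\beta\in\mathcal L}\rho_\beta\widetilde B_\beta^{\rm res}(s)}{1-\sum_{\beta\in\mathcal E}\rho_\beta\widetilde B_\beta^{\rm res}(s)}.\tag{21}$$
The waiting time $W_\alpha$ is the time needed to clear the initial amount $Y$ while customers of the classes in $\mathcal H$ continue to arrive.

**Theorem 2.** *Fix a model as in Section 2 that satisfies Assumptions 1 and 2, and a class $\alpha$. There are a constant $K$ and a randomized algorithm such that, for all inputs $\rho\in[\frac12,1)$, $r\ge1$ and $\eta\in(0,\frac12)$, the output is within total variation distance $\eta$ of the stationary waiting time $W_\alpha$. The expected running time is bounded by (20).*

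*Proof.* We first sample $I^{\rm res}$. Run two tours from $X_\infty$, and let $D$ be their total duration. The first tour has $T$ steps and contains $J$ visits to $Q_i$. Let $I_1,\dots,I_J$ be the intervisit times that follow these visits. They all end within the two tours, so $\sum_jI_j\le D$. The density of $I^{\rm res}$ is proportional to
$$\mathbb E\sum_{j\le J}\mathbf 1\{I_j>t\}.$$

The server spends a fraction $\varepsilon$ of its time switching and a fraction $1-\rho_i$ away from $Q_i$. The mean switch-over time per tour is at least $cr$. Hence $\mathbb E\sum_jI_j\ge cr/\varepsilon$. On the other hand, a step lasts at most $C|A'|$ by (1), so (10) gives $\|D\|_\Lambda\lesssim r/\varepsilon$. We can therefore choose $\Theta=\Lambda^Cr/\varepsilon$ with $\mathbb P(D>\Theta)\le e^{-\Lambda}$.

In a trial, we simulate two tours and draw $j$ uniformly from $\{1,\dots,\Lambda\}$ and $t$ uniformly from $[0,\Theta]$. We accept $t$ if $j\le J$ and $t<I_j$. The omitted mass is at most
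$$\mathbb E[D;\ D>\Theta\text{ or }T>\Lambda],$$
which is negligible by the Cauchy–Schwarz inequality. The success probability is at least $cr/(\varepsilon\Lambda\Theta)\ge\Lambda^{-C}$. By Proposition 2, we obtain $I^{\rm res}$ with negligible error at expected cost $\lesssim\min\{\kappa,1/\varepsilon\}$.

To sample $B_\beta^{\rm res}$, draw $B_\beta$ and a uniform $t\in[0,\Lambda]$ until $t<B_\beta$, and return $t$. The error is at most $Ce^{-c\Lambda}$, and the expected cost is $O(\Lambda)$.

By (21), $Y$ can now be sampled as follows. Repeatedly choose a class $\beta$ of $Q_i$ with probability $\rho_\beta$, or an intervisit period with probability $1-\rho_i$, and add an independent copy of the corresponding residual time. Stop after the first choice outside $\mathcal E$. The expected number of choices is at most $1/(1-\hat\rho_i)$.

Finally, simulate the arrivals of the classes in $\mathcal H$ by generations, starting from the amount $Y$. Their load is at most $\hat\rho_i<1$, so by Assumption 2 the expected cost is $\lesssim1$. This last stage is exact and does not increase the total variation error. ∎

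## 6. Heavy traffic and large switch-over times

Since $\min\{1+r\varepsilon,1/\varepsilon\}\le1+\sqrt r$, the two theorems have the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, respectively, the expected running time is polynomial in $L$ in each of the following cases:*

1. *condition (C) holds, with no relation imposed between $\rho$ and $r$;*
2. *$r(1-\rho)$ stays bounded;*
3. *$\rho$ stays bounded away from one.*

*In all cases it is at most $1+\sqrt r$ times a polynomial in $L$.*

Cases 2 and 3 contain the three regimes considered in [1]: heavy traffic with fixed switch-over times, large switch-over times at fixed load, and the limit $\rho\to1$ followed by $r\to\infty$. None of them requires condition (C).

**Remark 1.** Consider, for comparison, ordinary simulation from the empty state. By Lemma 2 with $\Lambda=2$, the mean number of customers after $k$ tours is at most $Crk$. In steady state this number has mean at least $cr/\varepsilon$, by (12), and second moment at most $C(r/\varepsilon)^2$. By the Paley–Zygmund and Markov inequalities, the total variation distance stays bounded away from zero for $c/\varepsilon$ tours. By (12) again, these tours serve of order $r/\varepsilon^2$ customers as $\varepsilon\to0$. In case 1 of Corollary 1, the improvement is therefore exponential in both parameters.

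## 7. Conclusions

We have shown that a light-tailed exhaustive Markovian polling system with computable moments can be sampled near its steady state, in total variation, in time polylogarithmic in its relaxation time. Under condition (C) the bound is also polylogarithmic in the size of the switch-over times, and under Assumption 2 it covers the waiting time of every priority class. This answers the simulation question of [1] at the level of running-time bounds. Several questions remain.

1. *Implementation.* The algorithm has not been tested numerically, and the constants in the proof are large. For two queues the age chain is scalar, so Gaussian quadrature is a natural replacement for Lemma 4.
2. *Lattice switch-over times.* When (C) fails and both $r(1-\rho)$ and $(1-\rho)^{-1}$ are large, we do not know whether the extra factor in (20) is necessary.
3. *Many queues.* The number of matched moments is of order $\Lambda^{N-1}$. A method that is also polynomial in $N$ would need a different representation of a leap.
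4. *Exact sampling and renewal arrivals.* It would be interesting to remove the error $\eta$ altogether, and to treat arrival processes for which the age chain does not preserve polynomials.
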